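\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\ZS}{\mathfrak S}
\newcommand{\ZI}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title[Khintchine inequalities for the maximum and the range]{On the best constants in Khintchine type inequalities for the maximum and the range of partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the Rademacher sums $S_0=0$, $S_k=\sum_{j\le k}a_jr_j$ and every $p\ge1$ we prove
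\[
\Big\|\max_{0\le k\le n}S_k\Big\|_p\le\gamma_p\|a\|_2,\qquad
\Big\|\max_{0\le j,k\le n}|S_k-S_j|\Big\|_p\le\kappa_p^{1/p}\gamma_p\|a\|_2,
\]
where $\gamma_p$ is the $L^p$ norm of a standard Gaussian variable, $\kappa_1=2$ and $\kappa_p=4\sum_{j\ge1}(-1)^{j-1}j^{1-p}$ for $p>1$. Both constants are the best possible, being those of Brownian motion. The extremality of Brownian motion was conjectured by Graversen and Peskir for $\max_k|S_k|$, where it is known to fail near $p=1$. Our bounds include the exponents $1\le p<2$, for which the constant in the ordinary Khintchine inequality is not Gaussian. They imply that Feller's asymptotic formulas for the first two moments of the range are upper bounds for all sums of independent symmetric variables with finite variances. For martingales with bounded Chang--Wilson--Wolff square function we show that the best constant in the first inequality at $p=1$ is strictly larger than $\gamma_1$ and at most $3/(2\sqrt\pi)$.
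\end{abstract}

\maketitle

\section{Introduction}

\subsection{Khintchine type inequalities}
Let $r_1,r_2,\ldots$ be the Rademacher functions, $\xi$ a standard Gaussian variable and $B=(B_t)$ a standard Brownian motion. For $a=(a_1,\ldots,a_n)\in\mathbb R^n$ put $\|a\|_2=(\sum_k a_k^2)^{1/2}$, and let
\[
\gamma_p=\|\xi\|_p=\sqrt2\left(\frac{\Gamma((p+1)/2)}{\sqrt\pi}\right)^{1/p}.
\]

\begin{OldTheorem}[\cite{Haa}]\label{OT1}
If $p\ge2$, then $\|\sum_{k=1}^na_kr_k\|_p\le\gamma_p\|a\|_2$ for all $a\in\mathbb R^n$.
\end{OldTheorem}

For $p<2$ we have $\gamma_p<1$, and the best constant is $1$, attained by a single summand.

Now let $d=\{d_1,\ldots,d_n\}$ be a martingale difference sequence with respect to increasing finite or countable partitions $\mathscr D_0,\ldots,\mathscr D_n$, where $\mathscr D_0$ is trivial. Let $D_k$ be the function equal to $\|\ZI_Vd_k\|_\infty$ on each $V\in\mathscr D_{k-1}$. The square function of Chang, Wilson and Wolff \cite{CWW} is $\ZS(d)=(\sum_kD_k^2)^{1/2}$. For a dyadic martingale it is the classical square function. Karagulyan showed that for $p\ge3$ independence plays no role in Theorem \ref{OT1}.

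\begin{OldTheorem}[\cite{Kar}]\label{OT2}
If $p\ge3$, then $\|\sum_{k=1}^nd_k\|_p\le\gamma_p\|\ZS(d)\|_\infty$.
\end{OldTheorem}

\subsection{Maximal inequalities}
Theorems \ref{OT1} and \ref{OT2} concern only the last partial sum. Given real random variables $X_1,\ldots,X_n$, write $S_0=0$, $S_k=X_1+\ldots+X_k$, and define the maximum and the range of the partial sums by
\begin{equation}\label{MR}
M=\max_{0\le k\le n}S_k,\qquad R=\max_{0\le j,k\le n}|S_k-S_j|.
\end{equation}
For Brownian motion on $[0,1]$ the maximum is distributed as $|\xi|$. By Feller \cite{Fel}, its range $R(B)$ has the density $8\sum_{j\ge1}(-1)^{j-1}j^2\varphi(jx)$, $x>0$, where $\varphi$ is the density of $\xi$. Hence
\begin{equation}\label{Feller}
\E R(B)^p=\kappa_p\gamma_p^p,\qquad \kappa_1=2,\qquad \kappa_p=4\sum_{j=1}^\infty\frac{(-1)^{j-1}}{j^{p-1}}\quad(p>1).
\end{equation}
Indeed, for $p>2$ one integrates termwise, for $1<p\le2$ one uses analytic continuation in $p$, and the case $p=1$ is immediate.

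Graversen and Peskir \cite{GrPe} conjectured that for $X_k=a_kr_k$ and all $p>0$
\begin{equation}\label{GP}
\Big\|\max_{k\le n}|S_k|\Big\|_p\le\Big\|\max_{t\le1}|B_t|\Big\|_p\,\|a\|_2 .
\end{equation}
For $p=1$ they proved this up to an error term, which is small when all the coefficients are small compared with $\|a\|_2$. Later Peskir \cite{Pes2} showed that \eqref{GP} fails for $p$ near $1$. See also \cite{Pin} on this problem and \cite{Pes1} for maximal inequalities in Orlicz norms. The failure is caused by a large first step. If $a_1=1$ is followed by $N$ coefficients equal to $\sqrt{2/(\pi N)}$, then
\[
\frac{\E\max_k|S_k|}{\|a\|_2}\ge\sqrt{1+2/\pi}-o(1),\quad\text{while}\quad \E\max_{t\le1}|B_t|=\sqrt{\pi/2}<\sqrt{1+2/\pi}.
\]

For independent symmetric summands the usual tool is L\'evy's inequality
\begin{equation}\label{Levy}
\PP\{M\ge\lambda\}\le\PP\{|S_n|\ge\lambda\},\qquad\lambda>0 .
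\end{equation}
A version for convex moments of independent mean zero summands is due to Choi and Klass \cite{ChKl}. Together with Theorem \ref{OT1}, inequality \eqref{Levy} gives the best constant for $M$ when $p\ge2$. For $p<2$ it gives only the constant $1$, and we know of no better bound valid for all coefficients. For general martingales starting at $0$ the sharp estimates are $\E M\le\|S_n\|_2$ and $\E R\le\sqrt3\,\|S_n\|_2$, see \cite{DuSc} and \cite{DGM}.

\subsection{Main results}
We prove that for both quantities in \eqref{MR} Brownian motion is extremal for every $p\ge1$.

\begin{theorem}\label{T1}
If $p\ge1$, then for any real coefficients $a_1,\ldots,a_n$
\begin{equation}\label{main1}
\Big\|\max_{0\le k\le n}\sum_{j=1}^ka_jr_j\Big\|_p\le\gamma_p\|a\|_2,
\end{equation}
and the constant $\gamma_p$ is the best possible.
\end{theorem}

The new part of Theorem \ref{T1} is $1\le p<2$. The next theorem reduces the range to the maximum with no loss in the constant.

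\begin{theorem}\label{T2}
If $p\ge1$ and $X_1,\ldots,X_n$ are independent symmetric real random variables, then
\begin{equation}\label{main2}
\E R^p\le\kappa_p\,\E M^p,
\end{equation}
and the constant $\kappa_p$ from \eqref{Feller} is the best possible.
\end{theorem}

In contrast with Theorem \ref{OT2}, inequality \eqref{main1} does not extend to martingales.

\begin{theorem}\label{T3}
Let $C^*$ be the least constant such that
\[
\E\max_{0\le k\le n}\sum_{j=1}^kd_j\le C^*\|\ZS(d)\|_\infty
\]
for all discrete martingale difference sequences. Then
\[
0.797\ldots=\sqrt{2/\pi}<C^*\le\frac{3}{2\sqrt\pi}=0.846\ldots
\]
The constant $\gamma_1=\sqrt{2/\pi}$ is exceeded already by dyadic martingales.
\end{theorem}

Theorems \ref{T1} and \ref{T2} have the following consequences.

\begin{corollary}\label{C1}
If $p\ge1$, then for any real coefficients $a_1,\ldots,a_n$ we have the sharp bound
\[
\Big\|\max_{1\le j\le k\le n}\Big|\sum_{i=j}^ka_ir_i\Big|\,\Big\|_p\le\|R(B)\|_p\,\|a\|_2=\kappa_p^{1/p}\gamma_p\|a\|_2 .
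\]
\end{corollary}

\begin{corollary}\label{C2}
Let $X_1,\ldots,X_n$ be independent symmetric real random variables and $p\ge1$. Then
\[
\E M^p\le\gamma_p^p\,\E\Big(\sum_kX_k^2\Big)^{p/2},\qquad
\E R^p\le\kappa_p\gamma_p^p\,\E\Big(\sum_kX_k^2\Big)^{p/2}.
\]
In particular, if $\sigma^2=\E S_n^2<\infty$, then
\begin{equation}\label{sigma}
\E M\le\sqrt{2/\pi}\,\sigma,\qquad\E R\le\sqrt{8/\pi}\,\sigma,\qquad\E R^2\le(4\ln2)\,\sigma^2 .
\end{equation}
All these constants are the best possible.
\end{corollary}

The last two expressions in \eqref{sigma} are the asymptotic values found in \cite{Fel} for identically distributed summands.

\begin{corollary}\label{C3}
Let $X_1,\ldots,X_n$ be independent symmetric random vectors in a Euclidean space.

{\rm (a)} For $p\ge1$ we have the sharp bound $\E\max_{j,k}|S_k-S_j|^p\le\kappa_p\,\E|S_n|^p$.

{\rm (b)} Suppose $\E|S_n|^2<\infty$. The expected mean width of the convex hull of $S_0,\ldots,S_n$ does not exceed that of the Brownian path on $[0,1]$ whose endpoint has the same covariance as $S_n$. In the plane the expected perimeter of the hull is at most $2\sqrt{\pi\,\E|S_n|^2}$.
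\end{corollary}

\begin{corollary}\label{C4}
For arbitrary events $E_1\supset E_2\supset\ldots\supset E_n$ we have the sharp bound
\[
\sum_{k=1}^n\big(\E[r_k\ZI_{E_k}]\big)^2\le\frac2\pi .
\]
\end{corollary}

\begin{remark}
The proof of Theorem \ref{T1} starts from Lindeberg's idea of replacing the summands one at a time by Gaussian ones. By Theorem \ref{T3}, the replacement cannot be justified by a pointwise inequality. The obstruction is the sign of a fourth derivative, a condition familiar from the restriction $p\ge3$ in \cite{Kar} and \cite{Wang}. We give the Brownian motion some extra time, which makes the pointwise inequality true with a surplus when the walk is near its running maximum. Independence is used to show that the walk is there often enough to pay for the extra time.
\end{remark}

\begin{remark}
The auxiliary function in the proof of Theorem \ref{T2} comes from the classical multiple reflection formulas for Brownian motion, as in \cite{Fel} and \cite{Pes2}. We evaluate it at the maximum of the walk instead of the modulus of its endpoint. For Brownian motion these two variables have the same distribution.
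\end{remark}

\section{Proof of Theorem \ref{T1}}

In this section $S_k=\sum_{j\le k}a_jr_j$, and we may suppose that $a_j\ge0$. Write $x_+=\max(x,0)$ and put
\[
Y_k=\max_{0\le j\le k}S_j-S_k,\qquad\text{so that}\qquad Y_0=0,\quad Y_k=(Y_{k-1}-a_kr_k)_+ .
\]
The variables $Z_j=S_{n-j}-S_n$, $0\le j\le n$, are Rademacher sums with the coefficients taken in reverse order, and $Y_n=\max_jZ_j$. So it is enough to estimate the moments of $Y_n$.

Let $\varphi_t$ be the density of $\sqrt t\,\xi$ and set
\[
w(y,t)=\E|y+\sqrt t\,\xi|,\qquad y\in\mathbb R,\quad t\ge0 .
\]
This function is even and convex in $y$, and $w(0,t)=\sqrt{2t/\pi}$. For $t>0$ we have
\begin{equation}\label{w}
w_y=2\int_0^y\varphi_t,\qquad w_t=\varphi_t(y),\qquad
0\le w(y,t)-w(0,t)\le\min\Big(|y|,\frac{y^2}{\sqrt{2\pi t}}\Big).
\end{equation}
For $y,a\ge0$ define
\[
f(y,a,t)=\tfrac12\big[w((y-a)_+,t)+w(y+a,t)\big].
\]
Since $w_y(0,t)=0$, the function $f$ is continuously differentiable when $t>0$. For $a,t>0$ we get from \eqref{w}
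\begin{equation}\label{fder}
f_a=a\,A(y),\qquad f_t=\tfrac12T(y),
\end{equation}
where the functions $A$ and $T$, depending also on $a$ and $t$, are
\[
A(y)=\frac1a\int_{(y-a)_+}^{y+a}\varphi_t(x)\,dx,\qquad T(y)=\varphi_t((y-a)_+)+\varphi_t(y+a).
\]

\begin{lemma}\label{L1}
Let $a>0$ and let $g:[0,\infty)\to[0,\infty)$ be a nonincreasing right-continuous function vanishing on $[a,\infty)$. Then for $n\ge0$
\[
\E g(Y_n)\ge\frac{1}{\sqrt{3(\E S_n^2+a^2)}}\int_0^ag .
\]
\end{lemma}

\begin{proof}
Let $h>0$ and $s\in\mathbb R$. On the event $\{Y_n\ge h\}$ reflect the walk $Z_j$ after the first time $\tau$ with $Z_\tau\ge h$. This map preserves the measure and replaces $Z_n$ by $2Z_\tau-Z_n$. Therefore
\[
\PP\{Y_n\ge h,\ Z_n<s+h\}\le\PP\{Z_n>h-s\}=\PP\{Z_n<s-h\}.
\]
Subtracting from $\PP\{Z_n<s+h\}$ and noting that $Z_n$ is distributed as $S_n$, we get
\[
\PP\{Y_n<h\}\ge\PP\{|S_n-s|<h\}.
\]
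The sets $\{g>\lambda\}$ are intervals $[0,h)$, so $\E g(Y_n)\ge\E g(|S_n-s|)$ for all $s$.

We may suppose $I=\int_0^ag>0$. The function $q(s)=\E g(|S_n-s|)/(2I)$ is the density of the sum of $S_n$ and an independent symmetric variable with values in $[-a,a]$. Its variance is at most $\E S_n^2+a^2$. Among the densities bounded by a number $\rho$ the uniform one has the least variance, namely $1/(12\rho^2)$. Hence $\sup q\ge(12(\E S_n^2+a^2))^{-1/2}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{L2}
For any $a,t>0$ there are a number $\eps\in[0,1/8]$ and a function $g$ as in Lemma \ref{L1} such that
\begin{align}
&(1+\eps)T(y)-A(y)\ge g(y),\qquad y\ge0,\label{k1}\\
&\int_0^ag>\sqrt{6/\pi}\;\eps.\label{k2}
\end{align}
\end{lemma}

\begin{proof}
Replacing $(y,a,t)$ by $(\lambda y,\lambda a,\lambda^2t)$ divides $A$ and $T$ by $\lambda$, so we may take $t=1$. Put $b=a^2$ and $\eps=(A(a)/T(a)-1)_+$.

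{\it Step 1: proof of \eqref{k1}.} For $y\ge a$ we have
\[
\frac{A(y)}{T(y)}=\frac1a\int_0^ae^{(a^2-x^2)/2}\,\frac{\cosh xy}{\cosh ay}\,dx .
\]
This decreases in $y$, because $x\tanh xy\le a\tanh ay$. Thus the function $G=(1+\eps)T-A$ is nonnegative on $[a,\infty)$. For $0\le y<a$,
\[
-G'(y)=\Big((1+\eps)(y+a)+\frac1a\Big)\varphi(y+a)>0 .
\]
So $g=G\cdot\ZI_{[0,a)}$ satisfies \eqref{k1} and the conditions of Lemma \ref{L1}. Since $G(a)\ge0$, integration by parts and the substitution $y=as$ give
\begin{equation}\label{intg}
\int_0^ag\ge\frac a{\sqrt{2\pi}}\int_0^1s\big[1+(1+\eps)b(1+s)\big]e^{-b(1+s)^2/2}\,ds>0 .
\end{equation}
This proves the lemma if $\eps=0$. From now on $\eps>0$, and the definition of $\eps$ reads
\begin{equation}\label{eps}
(1+\eps)\cosh b=\int_0^1e^{b(1-2s^2)}\,ds .
\end{equation}

{\it Step 2: an upper bound for $\eps$.} Let $Q=e^{3b/2}\cosh b=(e^{5b/2}+e^{b/2})/2$. By \eqref{eps},
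\[
\eps Q=\sum_{k\ge1}c_k\frac{b^k}{k!},\qquad c_k=\int_0^1\Big(\frac52-2s^2\Big)^kds-\frac{5^k+1}{2^{k+1}} .
\]
Here $c_1=1/3$, $c_2=7/15$, $c_3=3/28$ and $c_4=-229/126$. For $k=4$ the integral is less than $18$. Hence for every $k\ge4$ it is less than $18\,(5/2)^{k-4}<\frac12(5/2)^k$, and $c_k<0$. Using $b/56-b^2/14\le1/896$, we obtain
\begin{equation}\label{epsQ}
\frac{\eps Q}{b}\le\frac13+\frac{7b}{30}+\frac{b^2}{56}-\frac{b^3}{14}\le\frac13+0.235\,b .
\end{equation}
Since $Q\ge1+\frac32b+\frac{13}8b^2+\frac{21}{16}b^3$, the inequalities $2b^2\le b+b^3$ and $1+b^3\ge\frac32b$ give
\[
Q-8\eps Q\ge1-\tfrac76b-0.255\,b^2+\tfrac{21}{16}b^3\ge1-1.3\,b+b^3>0 .
\]
Thus $\eps\le1/8$.

{\it Step 3: proof of \eqref{k2}.} Let $u=u(s)=1-s-s^2/2$. Multiplying \eqref{intg} by $\sqrt{2\pi}\,Q/a$, we see that it suffices to prove
\begin{equation}\label{goal}
\cosh b\int_0^1se^{bu}\,ds+b\,(1+\eps)\cosh b\int_0^1s(1+s)e^{bu}\,ds>\sqrt{12b}\cdot\frac{\eps Q}{b}.
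\end{equation}
We use \eqref{eps}, the inequality $e^x\ge1+x+x^2/2+x^3/6$, valid for all real $x$, and the following integrals:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccc}
 &k=0&k=1&k=2&k=3\\ \hline
\int_0^1s\,u^k\,ds&1/2&1/24&3/40&61/2240\\
\int_0^1s(1+s)\,u^k\,ds&5/6&1/40&31/280&587/20160\\
\int_0^1(1-2s^2)^k\,ds&1&1/3&7/15&9/35
\end{array}
\]
The entries of the last column are positive. So the left side of \eqref{goal} is at least
\begin{multline*}
\Big(1+\frac{b^2}2\Big)\Big(\frac12+\frac b{24}+\frac{3b^2}{80}\Big)
+b\Big(1+\frac b3+\frac{7b^2}{30}\Big)\Big(\frac56+\frac b{40}+\frac{b^2}{20}\Big)\\
\ge\frac12+\frac78\,b+\frac{85}{144}\,b^2+\frac{197}{720}\,b^3 .
\end{multline*}
By \eqref{epsQ} and $\sqrt{12b}\le\frac65+\frac52b$, the right side is at most $0.4+1.116\,b+0.5875\,b^2$. The difference of these bounds exceeds $0.1-b/4+0.27\,b^3$. This is positive, since the inequality of arithmetic and geometric means gives
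\[
0.05+0.05+0.27\,b^3\ge3\sqrt[3]{0.000675}\;b>b/4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{L3}
For all $n\ge0$, $a_1,\ldots,a_n\ge0$ and $t\ge0$,
\begin{equation}\label{key}
\E w(Y_n,t)\le\sqrt{2/\pi}\,\big(a_1^2+\ldots+a_n^2+t\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $n=0$ we have equality. Suppose the lemma holds for $n-1$. Fix $a_1,\ldots,a_{n-1}$, write $Y=Y_{n-1}$ and put
\[
\sigma=\big(\E S_{n-1}^2+a^2+t\big)^{1/2},\qquad \Psi(a,t)=\E f(Y,a,t)-\sqrt{2/\pi}\,\sigma .
\]
Since $\E w(Y_n,t)=\E f(Y,a_n,t)$, we have to show that $\Psi\le0$. By continuity it is enough to consider $t>0$.

Assume that $\Psi(a_0,t_0)>0$ for some $a_0\ge0$, $t_0>0$. By \eqref{w}, $\Psi(a,t)\to0$ as $t\to\infty$, uniformly in $a\in[0,a_0]$. Hence $\Psi$ attains a positive maximum over $[0,a_0]\times[t_0,\infty)$ at some point $(a,t)$. The induction hypothesis says that $\Psi(0,t)\le0$, so $a>0$. We can decrease $a$ or increase $t$ without leaving the domain, and therefore $\Psi_a\ge0$ and $\Psi_t\le0$ at this point. By \eqref{fder} this means that
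\[
\E A(Y)\ge\frac{\sqrt{2/\pi}}\sigma,\qquad\E T(Y)\le\frac{\sqrt{2/\pi}}\sigma .
\]
Take $\eps$ and $g$ from Lemma \ref{L2}. Then \eqref{k1} gives
\[
\E g(Y)\le(1+\eps)\E T(Y)-\E A(Y)\le\eps\,\frac{\sqrt{2/\pi}}\sigma .
\]
On the other hand, Lemma \ref{L1} and \eqref{k2} give
\[
\E g(Y)\ge\frac1{\sqrt3\,\sigma}\int_0^ag>\eps\,\frac{\sqrt{2/\pi}}\sigma .
\]
This contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $p\ge2$ inequality \eqref{main1} follows from \eqref{Levy} and Theorem \ref{OT1}. For $p=1$ it follows from \eqref{key} with $t=0$.

Let $1<p<2$. By \eqref{w} the integral below converges, and by scaling
\begin{equation}\label{mix}
\int_0^\infty\big(w(y,t)-w(0,t)\big)\,t^{(p-3)/2}\,dt=c(p)\,|y|^p,\qquad0<c(p)<\infty .
\end{equation}
Inequality \eqref{key} can be written as $\E w(Y_n,t)\le\E w(\|a\|_2\,\xi,t)$. The integrand in \eqref{mix} is nonnegative, so Fubini's theorem gives $\E Y_n^p\le\|a\|_2^p\,\E|\xi|^p$. Reversing the order of the coefficients we get \eqref{main1}.

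Finally, take $a_k=n^{-1/2}$. By Donsker's theorem $M$ converges in distribution to $|\xi|$, and so $\liminf_n\|M\|_p\ge\gamma_p$. Thus the constant cannot be improved.
\end{proof}

\section{Proof of Theorem \ref{T2}}

For $p=1$ symmetry gives equality in \eqref{main2}. So let $p>1$ and $\Phi(x)=x^p$. For $L>0$ and $z\ge0$ put
\[
K_L(z)=z-\operatorname{dist}(z,2L\mathbb Z)=2\sum_{j\ge1}(-1)^{j-1}(z-jL)_+ .
\]
For $0\le\alpha\le\beta$ define the nonnegative functions
\[
W_L(\alpha,\beta)=
\begin{cases}
\alpha+\beta-L,&\beta-\alpha\ge L,\\
K_L(\alpha)+K_L(\beta),&\beta-\alpha\le L,
\end{cases}
\qquad
W(\alpha,\beta)=\int_0^\infty W_L(\alpha,\beta)\,\Phi''(L)\,dL .
\]
The two expressions for $W_L$ agree when $\beta-\alpha=L$, because $K_L(z)+K_L(z+L)=2z$. The integral converges, since $W_L(\alpha,\beta)\le\alpha+\beta$, and $W_L(\alpha,\beta)=0$ for $L\ge\beta$. For $\ell>0$ and $z\ge0$ let
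\[
\psi_\ell(z)=\Phi'(\ell)+2\sum_{j\ge1}(-1)^{j-1}\big(\Phi'(z/j)-\Phi'(\ell)\big)_+ ,
\]
where only the terms with $j<z/\ell$ are nonzero.

\begin{lemma}\label{L4}
The functions $W$ and $\psi_\ell$ have the following properties.
\begin{enumerate}
\item[(i)] $W(0,\ell)=\ell^p$ and $W(z,z)=\kappa_pz^p$.
\item[(ii)] $W$ is locally absolutely continuous in each variable, with partial derivatives $W_\alpha=\psi_{\beta-\alpha}(\alpha)$ and $W_\beta=\psi_{\beta-\alpha}(\beta)$.
\item[(iii)] $\psi_\ell$ is nondecreasing on $[0,\infty)$, and $\psi_\ell(0)=\Phi'(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $W_L(0,\ell)=(\ell-L)_+$, which gives the first formula. The partial sums of the series for $K_L(z)$ lie between $0$ and $2(z-L)_+$, so it can be integrated termwise. Since $\int_0^\infty(z-jL)_+\Phi''(L)\,dL=j^{1-p}z^p$, the second formula follows.

(ii) The function $W_L$ is Lipschitz in $\beta$. Almost everywhere its derivative is $1$ when $\beta-\alpha>L$, and is $2\sum_{j<\beta/L}(-1)^{j-1}$ when $\beta-\alpha<L$. The integral of this derivative against $\Phi''(L)\,dL$ is $\psi_{\beta-\alpha}(\beta)$, and it remains to apply Fubini's theorem. The variable $\alpha$ is treated in the same way.

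(iii) The function $\psi_\ell$ is continuous, and away from the multiples of $\ell$
\[
\psi_\ell'(z)=2\,\Phi''(z)\sum_{j<z/\ell}(-1)^{j-1}j^{1-p}\ge0,
\]
because $j^{1-p}$ decreases. The value at $0$ is clear.
\end{proof}

For $\ell\ge0$ and $x\in\mathbb R$ put
\[
U_\ell(x)=\tfrac12W(x_+,\,x_++\ell).
\]
By Lemma \ref{L4}(i), $U_\ell(x)=\ell^p/2$ for $x\le0$, and $U_0(x)=\kappa_px_+^p/2$.

\begin{lemma}\label{L5}
If $\ell\ge0$, $h>0$ and $m=\ell+h$, then
\[
U_m(z)+U_m(z-m)\le U_\ell(z+h)+U_\ell(z-m),\qquad z\ge0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L4}(ii),
\begin{equation}\label{up}
2U_\ell(z+h)-2U_m(z)=W(z+h,z+m)-W(z,z+m)=\int_0^h\psi_{m-y}(z+y)\,dy .
\end{equation}
If $z\le m$, then
\[
2U_m(z-m)-2U_\ell(z-m)=m^p-\ell^p=\int_0^h\psi_{m-y}(0)\,dy .
\]
If $z>m$, then the same difference equals
\[
W(z-m,z)-W(z-m,z-h)=\int_0^h\psi_{m-y}(z-y)\,dy .
\]
In both cases it does not exceed \eqref{up}, by Lemma \ref{L4}(iii).
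\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $M^+=M$ and $M^-=-\min_{0\le k\le n}S_k$. We prove by induction on $n$ that for all $u,v\ge0$, with $\ell=u+v$,
\begin{equation}\label{ind}
\E\big(\max(M^+,u)+\max(M^-,v)\big)^p\le\E U_\ell(M^+-u)+\E U_\ell(M^--v).
\end{equation}
All the functions here are nonnegative, so infinite expectations are allowed. For $u=v=0$ inequality \eqref{ind} becomes \eqref{main2}.

If $n=0$, both sides are equal to $\ell^p$. Let $n\ge1$, and let $N^+,N^-$ be the analogues of $M^+,M^-$ for the sequence $X_2,\ldots,X_n$. They are independent of $X_1$, and by symmetry they have the same distribution. Condition on $X_1=x$ and put $u'=u-x$, $v'=v+x$, so that $u'+v'=\ell$. Since $M^\pm=(\pm x+N^\pm)_+$ and $u,v\ge0$, the conditional form of \eqref{ind} is
\begin{equation}\label{cond}
\E\big(\max(N^+,u')+\max(N^-,v')\big)^p\le\E U_\ell(N^+-u')+\E U_\ell(N^--v').
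\end{equation}
If $u',v'\ge0$, this is the induction hypothesis.

Suppose $u'=-h<0$. Then $v'=m=\ell+h$, and the left side of \eqref{cond} does not change if $u'$ is replaced by $0$. By the induction hypothesis for the pair $(0,m)$, it is at most
\[
\E U_m(N^+)+\E U_m(N^--m)=\E\big[U_m(N^+)+U_m(N^+-m)\big].
\]
By Lemma \ref{L5} this does not exceed
\[
\E\big[U_\ell(N^++h)+U_\ell(N^+-m)\big]=\E U_\ell(N^+-u')+\E U_\ell(N^--v').
\]
The case $v'<0$ is symmetric. This proves \eqref{cond}, and integration over $x$ gives \eqref{ind}.

To see that the constant is sharp, take $X_k=r_k/\sqrt n$. By Donsker's theorem and \eqref{Feller},
\begin{equation}\label{sharpR}
\liminf_{n\to\infty}\E R^p\ge\kappa_p\gamma_p^p,
\end{equation}
while $\E M^p\le\gamma_p^p$ by Theorem \ref{T1}.
\end{proof}

\section{Proof of Theorem \ref{T3}}

We use the functions $w,f,A,T$ of Section 2. Now let $S_k=\sum_{j\le k}d_j$ and $Y_k=\max_{0\le j\le k}S_j-S_k$. Then $Y_k=(Y_{k-1}-d_k)_+$ and $\E M=\E Y_n$.

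\begin{proof}[Proof of the upper bound]
First we claim that
\begin{equation}\label{98}
f(y,a,t)\le w\big(y,\,t+\tfrac98a^2\big),\qquad y,a,t\ge0 .
\end{equation}
Consider the function $x\mapsto f\big(y,x,t+\frac98(a^2-x^2)\big)$ on $[0,a]$. By \eqref{fder} its derivative on $(0,a)$ is $x\big(A(y)-\frac98T(y)\big)$, where $A$ and $T$ are taken with the parameters $x$ and $t+\frac98(a^2-x^2)$. By Lemma \ref{L2} the derivative is nonpositive. Comparing the values at $x=a$ and $x=0$ we get \eqref{98}.

Let $\|\ZS(d)\|_\infty=1$ and put $t_k=\frac98\big(1-\sum_{j\le k}D_j^2\big)\ge0$. On each $V\in\mathscr D_{k-1}$ the functions $Y_{k-1}$, $D_k$ and $t_k$ are constant, while $d_k$ has mean zero and $|d_k|\le D_k$. The function $x\mapsto w((y-x)_+,t)$ is convex, so on $[-D_k,D_k]$ it lies below its chord. Together with \eqref{98} this gives
\[
\E w(Y_k,t_k)\le\E f(Y_{k-1},D_k,t_k)\le\E w(Y_{k-1},t_{k-1}).
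\]
Hence $\E Y_n\le\E w(Y_n,t_n)\le w(0,9/8)=3/(2\sqrt\pi)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $J=[1/4,1/2]$ and $0<a<1/4$. Taylor's formula and the equation $w_t=\frac12w_{yy}=\varphi_t$ give, uniformly in $y\in J$,
\[
\Delta(y):=f\big(y,a,\tfrac12-a^2\big)-w\big(y,\tfrac12\big)=-\frac{a^4}6\,\varphi_{1/2}''(y)+O(a^6).
\]
Since $\varphi_{1/2}''<0$ on $J$, we can fix $a$ so small that $\Delta>0$ on $J$.

Define a dyadic martingale with $2N+1$ steps. For $k\le N$ put $d_k=r_k/\sqrt{2N}$. On the event $\{Y_N\in J\}$ put
\[
d_{N+1}=a\,r_{N+1},\qquad d_k=r_k\sqrt{(1/2-a^2)/N},\quad N+2\le k\le2N+1 .
\]
Outside this event put $d_{N+1}=0$ and $d_k=r_k/\sqrt{2N}$ for $k\ge N+2$. Then $\ZS(d)\equiv1$.

Suppose the recursion for $Y_k$ starts at $y\ge0$ and runs for $N$ Rademacher steps of size $\sqrt{t/N}$. The expected final value is a $1$-Lipschitz function of $y$. By Donsker's theorem it converges to the mean of the reflected Brownian motion started at $y$, which is $w(y,t)$. Also $Y_N$ converges in distribution to $\eta=|B_{1/2}|$. All the variables involved are bounded in $L^2$ uniformly in $N$, and $\eta$ has no atoms. Therefore
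\[
\lim_{N\to\infty}\E Y_{2N+1}=\E w\big(\eta,\tfrac12\big)+\E\big[\Delta(\eta)\ZI_J(\eta)\big]>w(0,1)=\sqrt{2/\pi}.\qedhere
\]
\end{proof}

\section{Proofs of corollaries}

Corollary \ref{C1} follows from Theorems \ref{T1} and \ref{T2}, and its sharpness from \eqref{sharpR}.

\begin{proof}[Proof of Corollary \ref{C2}]
The sequence $(X_k)$ has the same distribution as $(|X_k|r_k)$, where the signs $r_k$ are independent of $(X_k)$. Apply Theorem \ref{T1} and Corollary \ref{C1} conditionally on $(|X_k|)$. To get \eqref{sigma}, use $\E(\sum_kX_k^2)^{1/2}\le\sigma$ and $\kappa_2=4\ln2$. The constants are sharp already for Rademacher sums.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
(a) For real summands the bound follows from \eqref{main2} and \eqref{Levy}. It is sharp by \eqref{sharpR}, since $\E|S_n|^p\to\gamma_p^p$ for $X_k=r_k/\sqrt n$. In general, let $\zeta$ be a standard Gaussian vector independent of $(X_k)$. Then $\gamma_p^p|x|^p=\E|\langle\zeta,x\rangle|^p$ for each $x$. Applying the real case for fixed $\zeta$, we get
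\[
\gamma_p^p\,\E\max_{j,k}|S_k-S_j|^p\le\E\max_{j,k}|\langle\zeta,S_k-S_j\rangle|^p\le\kappa_p\,\E|\langle\zeta,S_n\rangle|^p=\kappa_p\gamma_p^p\,\E|S_n|^p .
\]

(b) The support function of the hull is $H(\theta)=\max_k\langle S_k,\theta\rangle$. By \eqref{sigma},
\[
\E H(\theta)\le\sqrt{2/\pi}\,\big(\E\langle S_n,\theta\rangle^2\big)^{1/2},
\]
and for the Brownian hull we have equality. Integrating over the unit sphere gives the statement on the mean width. In the plane the perimeter is the integral of $H$ over the unit circle, and $\int\langle x,\theta\rangle^2d\theta=\pi|x|^2$. It remains to apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C4}]
Let $\nu=\sum_k\ZI_{E_k}$ and $c_k=\E[r_k\ZI_{E_k}]$. For any coefficients $a_k$, Theorem \ref{T1} gives
\[
\sum_ka_kc_k=\E S_\nu\le\E M\le\sqrt{2/\pi}\,\|a\|_2 .
\]
Taking $a_k=c_k$ we get the bound. Conversely, let $a_k=n^{-1/2}$, let $\nu$ be the first index with $S_\nu=M$, and put $E_k=\{\nu\ge k\}$. Then $(\sum_kc_k^2)^{1/2}\ge\E M\to\sqrt{2/\pi}$.
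\end{proof}

\section{Open problems}

Our results do not determine the best constant for $\max_k|S_k|$ at the exponents where \eqref{GP} fails. The example in the introduction suggests an answer.

\begin{problem}
Is the best constant in $\E\max_k|\sum_{j\le k}a_jr_j|\le C\|a\|_2$ equal to
\[
\max_{0\le x\le1}\E\max_{t\le1-x^2}|x+B_t|\,?
\]
\end{problem}

The restriction $p\ge1$ enters through the representation \eqref{mix} and through the function $W$ of Section 3.

\begin{problem}
Do Theorem \ref{T1} and Corollary \ref{C1} hold for $0<p<1$?
\end{problem}

Symmetry of the summands is used in both main proofs, and by Theorem \ref{T3} the martingale property alone is not enough.

\begin{problem}
Do inequalities \eqref{sigma} hold for all independent mean zero summands? What is the exact value of the constant $C^*$ in Theorem \ref{T3}?
\end{problem}

\end{document}
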